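# Berk–Nash Rationalizability with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Esponda and Pouzo (2025) prove that the limit actions of misspecified Bayesian players are Berk–Nash rationalizable. They assume compact finite-dimensional parameter spaces, continuous densities and a likelihood-ratio envelope. We remove these assumptions. In finite games with bounded payoffs, it suffices that each prior gives positive probability to models with finite Kullback–Leibler divergence. The solution concept needs one change: a best fit is replaced by any weak limit of models that fits at least as well as prior-almost every model. All limit actions lie in the largest set that is self-justified in this sense. Under a moment condition, the probability of late departures from a neighborhood of this set decays exponentially. Under the original assumptions, the set is the Berk–Nash rationalizable set. Converse results show that the added weak limits do arise as long-run beliefs, and that the original conclusion fails if compactness alone is dropped.

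## 1 Introduction

A Bayesian with a wrong model is expected to end up believing the version of it that best fits her data. This principle, due to Berk (1966), underlies Berk–Nash equilibrium (Esponda and Pouzo, 2016). Esponda and Pouzo (2025, henceforth EP25) use it to make predictions when behavior does not settle. Their Theorem 3 places every limit action in the largest set of profiles that are optimal under best fits to play within that set.

However, the principle rests on regularity. EP25 need a compact Euclidean parameter space, continuous densities and an integrable bound on all likelihood ratios. This excludes a Gaussian prior on a mean, a model whose support is unknown, and a player who holds one wrong qualitative belief but is agnostic about functional forms.

We ask what survives without this regularity. The answer involves *weak limits* of the player's models. On any finite sample, a mixture of models can imitate such a limit, and the limit may fit better than every model the player entertains. We therefore admit all weak limits that fit at least as well as prior-almost every model. We call the resulting concept *relaxed Berk–Nash rationalizability*.

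The main result, Theorem 3, shows that every limit action is relaxed rationalizable. The parameter space is any measurable space, and neither densities nor payoffs need be continuous. Under a moment condition the theorem also gives an exponential tail bound, which has no counterpart in EP25. Under their assumptions the moment condition holds and the two solution concepts coincide (Theorem 4). Theorem 5 shows that the relaxation is the right one: with a fixed data process, bounded likelihood ratios and a no-ties condition, a generic prior has exactly the admitted models as its degenerate limit beliefs.

Several papers give finer descriptions of misspecified dynamics: Esponda, Pouzo and Yamamoto (2021), Fudenberg, Lanzani and Strack (2021), Frick, Iijima and Ishii (2023), and Jin (2026). Fudenberg, Lanzani and Strack (2023) give exponential concentration bounds for beliefs. These papers work with compact regular models or finitely many consequences. Our self-justified sets follow Bernheim (1984), Pearce (1984) and EP25, and our induction on rounds of elimination follows Milgrom and Roberts (1991).

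In statistics, Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram and Martin (2015) obtain concentration on a best fit under convexity or covering conditions. Theorem 1 of the latter paper eliminates convex sets of badly fitting densities. With a compactness argument it yields an i.i.d. version of our restriction on limit beliefs, so we do not claim that case as new. Shalizi (2009) allows dependent data, but assumes convergent log-likelihood rates and a suitable sieve. Here the data are chosen adaptively and those rates need not exist.

We also borrow techniques. Our lower bound on marginal likelihoods adapts Schwartz (1965). Ram and Ramdas (2026) combine the Donsker–Varadhan formula with weak compactness in sequential testing. Mixtures that outperform their components drive the inconsistency examples of Barron, Schervish and Wasserman (1999) and Grünwald and van Ommen (2017). Bariletto, Flores and Walker (2025) study weak limits and trigonometric densities under correct specification. The use of Baire category over priors goes back to Freedman (1965).

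Section 2 presents the ideas for one agent, and Section 3 introduces games. Section 4 proves the main theorem, Section 5 compares the solution concept with that of EP25, and Section 6 gives the converses.

## 2 Single-agent problem

**Primitives.** In this section the action set $\mathbb A$ is finite, the consequence space $\mathbb Y$ is compact metric, and the payoff $\pi(a,y)$ is continuous. The true kernel is $Q(\cdot\mid a)$. The agent has a prior $\mu_0$ on a measurable space $\Theta$ indexing kernels $Q_\theta(\cdot\mid a)$. All kernels have jointly measurable densities with respect to one $\sigma$-finite measure.

Let $\bar\Theta$ be the closure of $\{Q_\theta:\theta\in\Theta\}$ in $(\Delta\mathbb Y)^{\mathbb A}$ under weak convergence. It is compact. For $\mu\in\Delta\bar\Theta$, let $F(\mu)$ be the set of actions that maximize expected payoff.

**Example (A spurious factor).** An investor observes an index $x\in[0,1]$ and returns $y_1,y_2\in\{-1,1\}$. In truth the returns are correlated and the index is irrelevant. She is convinced that the returns are independent given the index. The true and perceived densities are
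$$
q=\tfrac14\left(1+\tfrac18y_1y_2\right),\qquad
q_\theta=\tfrac14\left(1+\tfrac12y_1\sin\theta x\right)\left(1+\tfrac12y_2\sin\theta x\right).
$$
Her prior has a positive density on $\Theta=[0,\infty)$. She decides whether to bet on comovement, so $a\in\{0,1\}$ and $\pi=a(y_1y_2-\frac1{16})$. Since $1/5\le q_\theta/q\le5$, every assumption of EP25 holds except compactness of $\Theta$. ♦

**Kullback–Leibler divergence.** For $\theta\in\bar\Theta$ and $\sigma\in\Delta\mathbb A$, let
$$
K(\theta,a)=\mathrm{KL}\big(Q(\cdot\mid a)\,\|\,Q_\theta(\cdot\mid a)\big),\qquad K(\theta,\sigma)=\int K(\theta,a)\,\sigma(da).
$$
Assume that $G=\{\theta\in\Theta:K(\theta,a)<\infty\text{ for all }a\}$ has positive prior probability. Define
$$
K^*(\sigma)=\operatorname*{ess\,inf}_{\theta\in G}K(\theta,\sigma),\qquad
\Theta^r(\sigma)=\{\theta\in\bar\Theta:K(\theta,\sigma)\le K^*(\sigma)\},\tag{1}
$$
where the essential infimum is taken under $\mu_0$. We call the elements of $\Theta^r(\sigma)$ *relaxed best fits*.

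**Solution concept.** For $A\subseteq\mathbb A$, let
$$
\Gamma(A)=\{a:\ a\in F(\mu)\text{ for some }\sigma\in\Delta A\text{ and }\mu\in\Delta\Theta^r(\sigma)\}.
$$
An action $a$ is *relaxed Berk–Nash rationalizable* if $a\in A\subseteq\Gamma(A)$ for some $A$. The definition in EP25 has $\Theta^m(\sigma)=\arg\min_\Theta K(\cdot,\sigma)$ in place of $\Theta^r(\sigma)$.

**Theorem 1.** *Almost surely, every action that a myopic Bayesian agent plays infinitely often is relaxed Berk–Nash rationalizable.*

**Example (continued).** The divergence does not depend on the action:
$$
K(\theta)=K(0)-\int_0^1\ln\left(1-\tfrac14\sin^2\theta x\right)dx,\qquad K(0)>0 .
$$
Its unique minimizer is $\theta=0$, where the bet is worth $-1/16$. Only $a=0$ is Berk–Nash rationalizable.

By the Riemann–Lebesgue lemma, however, $Q_\theta\Rightarrow Q$ as $\theta\to\infty$. Thus $\bar\Theta=[0,\infty]$, $K(\infty)=0$ and $\Theta^r=\{0,\infty\}$. At $\theta=\infty$ the bet is worth $1/16$, so both actions are relaxed rationalizable.

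Both are needed. By Theorem 5(i), there is a prior with positive density under which the investor almost surely bets in all but finitely many periods. By Theorem 5(ii), under a generic prior she plays each action infinitely often. ♦

Theorem 1 is a special case of Theorems 3 and 4. The usual argument compares likelihoods through a law of large numbers that is uniform in $\theta$, and no such law holds here. We instead approximate the divergence from below with finitely many bounded test functions. Each test function gives a supermartingale, which can be integrated against any prior.

## 3 Games

### 3.1 Setup

The set of players $I$ is finite and $\mathbb A=\times_i\mathbb A^i$. Player $i$ has a true kernel $Q^i$ from $\mathbb A$ to $\mathbb Y^i$, models $Q^i_\theta$ for $\theta\in\Theta^i$, and a Borel payoff $\pi^i(a^i,y)$. We omit $i$ when only one player is involved. Probability measures on compact metric spaces carry the Prokhorov metric $d$.

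**Assumption (games).** For each player:

(i) *Spaces.* $\mathbb A^i$ and $\mathbb Y^i$ are nonempty compact metric spaces, and $(\Theta^i,\mu^i_0)$ is a probability space.

(ii) *Densities.* $Q$ and $Q_\theta$ have jointly measurable densities $q(y\mid a)$ and $q_\theta(y\mid a)$ with respect to a $\sigma$-finite measure $\nu$.

(iii) *Finite loss.* There is a measurable $G\subseteq\Theta$ with $\mu_0(G)>0$ such that, for each $\theta\in G$,
$$
\int_0^\infty\sup_{a\in\mathbb A}Q\big(\ln(q/q_\theta)>z\mid a\big)\,dz<\infty .
$$

(iv) *Payoffs.* The integral $u(a,\theta)=\int\pi(a^i,y)\,Q_\theta(dy\mid a)$ exists, and $|u(a,\theta)|\le w(\theta)$ for some $\mu_0$-integrable $w:\Theta\to[1,\infty)$.

Compactness of $\mathbb Y^i$ is a normalization. Any Borel subset of a Polish space embeds in a compact metric space, and $\pi^i$ need not be bounded or continuous.

We fix a set $G$ as in (iii). When $\mathbb A$ is finite, the condition in (iii) says only that $K(\theta,a)<\infty$ for all $a$, and we take $G$ as in Section 2. The tail bound uses one further condition.

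**Condition (E).** For each player, $G$ is an increasing union of countably many measurable sets $S$, each satisfying $\sup_{\theta\in S,\,a}\int(q/q_\theta)^\eta\,dQ(\cdot\mid a)<\infty$ for some $\eta\in(0,1]$.

### 3.2 Solution concept

Without continuity, the concept is defined by approximation. Section 5 shows that it reduces to the form in Section 2 under weak continuity, and hence in all finite games with bounded payoffs.

**Optimal action correspondence.** Let $\mu$ be a belief with $\int w\,d\mu<\infty$ and let $\beta\in\Delta\mathbb A^{-i}$. Write $F^i_\varepsilon(\mu,\beta)$ for the actions $b$ that come within $\varepsilon$ of the supremum of
$$
U^i(b,\mu,\beta)=\iint u^i(b,a^{-i},\theta)\,\beta(da^{-i})\,\mu(d\theta).
$$

**Kullback–Leibler divergence.** Define $K$ and $K^*$ as in Section 2. For $f\in C(\mathbb A\times\mathbb Y)$, let
$$
D_f(\theta,\sigma)=\int\left[\int f(a,y)\,Q(dy\mid a)-\ln\int e^{f(a,y)}Q_\theta(dy\mid a)\right]\sigma(da).
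$$
Fix a dense sequence $(f_j)$ in $C(\mathbb A\times\mathbb Y)$ and put $K_n=\max_{j\le n}D_{f_j}$. For any Borel kernel $Q_\theta$,
$$
K_n(\theta,\sigma)\uparrow K(\theta,\sigma).\tag{2}
$$
This follows from two standard facts on Polish spaces (Dupuis and Ellis, 1997, Lemma 1.4.3). The first is the Donsker–Varadhan formula,
$$
\mathrm{KL}(P\|R)=\sup_{f\in C_b}\Big\{\int f\,dP-\ln\int e^f\,dR\Big\}.
$$
The second is the identity $K(\theta,\sigma)=\mathrm{KL}(\sigma\otimes Q\,\|\,\sigma\otimes Q_\theta)$. Applying the formula at each $a$ gives $D_f\le K$. Applying it to the joint laws and using Jensen's inequality gives $\sup_fD_f\ge K$. Since $|D_f-D_g|\le2\|f-g\|_\infty$, a dense sequence suffices.

Approximate $K^*$ from above by the prior quantiles
$$
\kappa_n(\sigma)=\min\big\{z:\ \mu_0\{\theta\in G:K(\theta,\sigma)\le z\}\ge2^{-n}\mu_0(G)\big\},
$$
which are finite by (iii). The sets
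$$
\Theta_n(\sigma)=\{\theta\in\Theta:\ K_n(\theta,\sigma)\le\kappa_n(\sigma)+1/n\}
$$
decrease in $n$ and have positive prior probability.

**Relaxed rationalizability.** Let $J_n$ be the set of pairs $(a,\sigma)\in\mathbb A\times\Delta\mathbb A$ such that each player $i$ has a belief $\mu^i$ and a forecast $\beta^i$ with
$$
\mu^i\big(\Theta^i_n(\sigma)\big)=1,\qquad d(\beta^i,\sigma^{-i})\le1/n,\qquad a^i\in F^i_{1/n}(\mu^i,\beta^i).
$$
Here $\sigma^{-i}$ is the marginal of $\sigma$ on $\mathbb A^{-i}$. Put $J=\bigcap_n\operatorname{cl}J_n$. For Borel $A\subseteq\mathbb A$, let
$$
\Gamma(A)=\{a:\ (a,\sigma)\in J\text{ for some }\sigma\in\Delta A\}.
$$

**Definition 1.** *A profile $a$ is relaxed Berk–Nash rationalizable if $a\in A\subseteq\Gamma(A)$ for some Borel set $A$. The set of such profiles is denoted by $\mathcal B$.*

**Theorem 2 (Existence and characterization).** *The set $\mathcal B$ is nonempty and compact, and $\Gamma(\mathcal B)=\mathcal B$. Moreover, $\mathcal B=\bigcap_kB^k$, where $B^0=\mathbb A$ and $B^{k+1}=\Gamma(B^k)$.*

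The proof is in Section 7.1.

## 4 Limit points are relaxed rationalizable

An *action process* is a sequence $(a_t,y_t)_{t\ge1}$ adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_{t-1}$ and $a_t$, each $y^i_t$ has law $Q^i(\cdot\mid a_t)$. Let $\sigma_t$ be the empirical distribution of $a_1,\dots,a_t$. Each player observes the action profiles and her own consequences. Write
$$
\ell_t(\theta)=\prod_{\tau\le t}\frac{q_\theta(y_\tau\mid a_\tau)}{q(y_\tau\mid a_\tau)},\qquad Z_t(m)=\int\ell_t\,dm
$$
for a finite measure $m$ on $\Theta$. Her posterior after $t$ periods is $\mu_t(d\theta)=\ell_t(\theta)\mu_0(d\theta)/Z_t(\mu_0)$. Section 7.2 checks that it is almost surely well defined and integrates $w$.

**Behavior and forecasts.** We assume that there are forecasts $\beta^i_t$ and random errors $e_t\to0$ almost surely such that, for all $i$ and $t$,
$$
a^i_{t+1}\in F^i_{e_t}(\mu^i_t,\beta^i_t),\qquad d(\beta^i_t,\sigma_t^{-i})\le e_t.\tag{3}
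$$
Players in EP25 optimize exactly, and their forecasts approach the empirical limit along every subsequence on which $\sigma_t$ converges. Because $\Delta\mathbb A$ is compact, such players satisfy (3).

**Asymptotic characterization of beliefs.**

**Lemma 1.** *Fix a player and $n\ge1$, and let $r_t=\int_{\Theta\setminus\Theta_n(\sigma_t)}w\,d\mu_t$. Under every action process, almost surely $r_t\le e^{-t/(2n)}$ for all large $t$. Under (E), there are $C,c>0$, independent of the process, such that $P(r_t>e^{-t/(2n)})\le Ce^{-ct}$ for all $t$.*

The proof is in Section 7.2.

**Asymptotic characterization of actions.** A *limit action profile* is a subsequential limit of $(a_t)$.

**Theorem 3.** *Suppose play satisfies (3).*

*(i) Almost surely, all limit action profiles belong to $\mathcal B$.*

*(ii) Suppose (E) holds and $N\supseteq\mathcal B$ is open. There are $C,c,\varepsilon>0$, depending only on the game, the priors and $N$, such that for all $T$,*
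$$
P(a_t\notin N\text{ for some }t\ge T)\le Ce^{-cT}+P(e_t>\varepsilon\text{ for some }t\ge cT).\tag{4}
$$

*Proof. Step 1: elimination.* We claim that for each $k$ and each open $N\supseteq B^k$, there are integers $n,\lambda\ge1$ such that, for every action sequence and every integer $T\ge1$,
$$
(a_{t+1},\sigma_t)\in J_n\text{ for all }t\ge T\quad\Longrightarrow\quad a_{t+1}\in N\text{ for all }t\ge\lambda T.\tag{5}
$$
This is trivial for $k=0$. Suppose it holds for $k$, and let $N\supseteq\Gamma(B^k)$ be open. Write $O_m$ for the open $1/m$-neighborhood of $B^k$.

For some $m$, the conditions $(a,\sigma)\in J_m$ and $\sigma(O_m)\ge1-1/m$ imply $a\in N$. Otherwise a subsequential limit of counterexamples would satisfy $(a,\sigma)\in J$, $\sigma(B^k)=1$ and $a\notin N$, which is impossible.

Let $(n',\lambda')$ be given by the induction hypothesis for $O_m$, and set $n=\max\{m,n'\}$ and $\lambda=m\lambda'$. Under the premise of (5), at most $\lambda'T$ actions lie outside $O_m$. Hence $\sigma_t(O_m)\ge1-1/m$ for $t\ge\lambda T$, which proves the claim.

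By compactness, every open $N\supseteq\mathcal B$ contains some $B^k$. Fix such an $N$ and the corresponding $(n,\lambda)$.

*Step 2: approximate justification.* Put $\varepsilon=1/(4n)$. Suppose $e_t\le\varepsilon$ and $r^i_t\le\varepsilon$ for all $i$. For each player, let $\mu'$ be $\mu_t$ conditioned on $\Theta_n(\sigma_t)$, and let $p\le r_t$ be the discarded mass. For every action $b$,
$$
\big|U(b,\mu_t,\beta_t)-(1-p)\,U(b,\mu',\beta_t)\big|\le r_t .
$$
The shortfall of $a^i_{t+1}$ under $(\mu',\beta_t)$ is therefore at most $3\varepsilon/(1-\varepsilon)\le1/n$. Thus $(a_{t+1},\sigma_t)\in J_n$.

*Step 3: conclusion.* By Lemma 1, the hypotheses of Step 2 almost surely hold for all large $t$. By (5), $a_t\in N$ eventually. Letting $N$ range over the $1/m$-neighborhoods of $\mathcal B$ proves (i).

For (ii), let $T'=\lfloor(T-1)/\lambda\rfloor$, which is at least $T/(2\lambda)$ for large $T$. By Steps 1 and 2, the event on the left of (4) requires $e_t>\varepsilon$ or $r^i_t>\varepsilon$ for some $i$ and some $t\ge T'$. Sum the bounds of Lemma 1 over $i$ and $t\ge T'$. Then take $c\le1/(2\lambda)$ small enough, and enlarge $C$ to cover small $T$. □

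With exact optimization and empirical or smoothed empirical forecasts, one can take $e_t$ deterministic and of order $1/t$. The last term in (4) then vanishes for large $T$. In a finite game satisfying (E), the last period in which a profile outside $\mathcal B$ is played thus has an exponential tail, however ties are broken.

Faster than exponential decay is impossible in general. Suppose an agent guesses the outcome of a coin with success probability $2/3$ and has a uniform prior on $\{1/3,2/3\}$. Only guessing success is rationalizable. Yet she guesses failure in period $t+1$ with probability at least $3^{-t}$.

## 5 Relationship to Berk–Nash rationalizability

**Definition 2.** *A game is weakly continuous if, for each player:*

- *$Q(\cdot\mid a)$ is weakly continuous in $a$, and $K(\theta,\cdot)$ is continuous for each $\theta\in G$.*
- *There are a compact metric space $\bar\Theta$ and a measurable map $\iota:\Theta\to\bar\Theta$ with dense range such that $Q_\theta(\cdot\mid a)$ and $u(a,\theta)$ depend on $\theta$ only through $\iota(\theta)$. Both extend continuously to $\bar\Theta\times\mathbb A$, the former in the weak topology.*

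We suppress $\iota$, view beliefs as measures on $\bar\Theta$, and define $\Theta^r$ by (1). Each $K_n$ is then continuous on $\bar\Theta\times\Delta\mathbb A$. By (2), $K$ is lower semicontinuous.

**Theorem 4.** *(i) In a weakly continuous game, $(a,\sigma)\in J$ if and only if each player $i$ has a belief $\mu^i\in\Delta\Theta^{r,i}(\sigma)$ with $a^i\in F^i_0(\mu^i,\sigma^{-i})$.*

*(ii) Every game with finitely many actions and bounded payoffs is weakly continuous, once payoffs are recorded as coordinates of the consequence.*

*(iii) Under the assumptions of EP25, the game is weakly continuous with $G=\bar\Theta=\Theta$, Condition (E) holds, and $\Theta^r=\Theta^m$. Hence $\mathcal B$ is the Berk–Nash rationalizable set.*

*Proof.* (i) We first show that for every $\sigma$ and every open $N\supseteq\Theta^r(\sigma)$, there is an $n$ such that
$$
\Theta_n(\sigma')\subseteq N\quad\text{whenever }d(\sigma',\sigma)\le1/n.\tag{6}
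$$
The compact sets $\{K_j(\cdot,\sigma)\le K^*(\sigma)+3/j\}$ decrease to $\Theta^r(\sigma)$. Fix $j$ for which this set lies in $N$, and let $\sigma_n\Rightarrow\sigma$. Since $K(\theta,\sigma_n)\to K(\theta,\sigma)$ on $G$, Fatou's lemma gives
$$
\liminf_n\mu_0\{\theta\in G:K(\theta,\sigma_n)\le K^*(\sigma)+1/j\}>0 .
$$
Thus $\kappa_n(\sigma_n)\le K^*(\sigma)+1/j$ for large $n$. By uniform continuity of $K_j$, for large $n$ every $\theta\in\Theta_n(\sigma_n)$ satisfies
$$
K_j(\theta,\sigma)\le K_n(\theta,\sigma_n)+1/j\le K^*(\sigma)+3/j,
$$
and so lies in $N$. As the sequence $(\sigma_n)$ was arbitrary, (6) follows.

Now let $(a,\sigma)\in J$, and take $(a_n,\sigma_n)\in J_n$ converging to it. Along a subsequence, each player's justifying beliefs converge on $\bar\Theta$. By (6), the limit is concentrated on $\Theta^r(\sigma)$. Her forecasts converge to $\sigma^{-i}$, so continuity of $U^i$ makes $a^i$ optimal.

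Conversely, each $\theta\in\Theta^r(\sigma)$ satisfies $K_n(\theta,\sigma)\le K^*(\sigma)<\kappa_n(\sigma)+1/n$. Since $K_n$ is continuous and $\Theta$ is dense, $\theta$ lies in the closure of $\Theta_n(\sigma)$. Any belief on $\Theta^r(\sigma)$ is therefore a limit of finitely supported beliefs on $\Theta_n(\sigma)$. An action optimal for the limit is $1/n$-optimal for a close enough approximant. Hence $(a,\sigma)\in J_n$ for all $n$.

(ii) Replace $y$ by $(y,(\pi^i(b,y))_{b\in\mathbb A^i})$, a point in the product of $\mathbb Y^i$ and a compact box. Payoffs become continuous. Take $\bar\Theta$ as in Section 2 and $\iota(\theta)=Q_\theta$. Continuity in $a$ is automatic.

(iii) EP25 assume that $\Theta$ is compact, that the prior has full support, and that densities are continuous in $(\theta,a)$ for almost every $y$. They also assume $q_\theta/M\le q\le Mq_\theta$ and $q\le r$, where $M\ge1$ and $\int Mr\,d\nu<\infty$. Restrict $\nu$ to $\{r>0\}$, where it is $\sigma$-finite, and compactify the consequence space.

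Dominated convergence makes the kernels continuous in total variation. The functions $u$ and $K$ are bounded and jointly continuous (EP25, proof of Lemma 2). Also $\int(q/q_\theta)\,dQ\le\int Mr\,d\nu$, which gives Assumption (iii) and (E) with $G=\Theta$. Full support and continuity give $K^*(\sigma)=\min_\Theta K(\cdot,\sigma)$. By part (i), $\Gamma$ is their operator. □

Theorem 3 thus contains the main theorem of EP25 and adds a rate. More generally, relaxed best fits are exact minimizers whenever $K^*(\sigma)=\min_{\bar\Theta}K(\cdot,\sigma)$. Here are two such cases outside their assumptions.

**Example (Returns to effort, unbounded parameter).** Consider the example that EP25 take from Heidhues, Kőszegi and Strack (2018). Effort is $a\in[0,\bar a]$, the truth is $\mathcal N((\alpha^*+a)\theta^*,1)$, and the model is $\mathcal N((\alpha+a)\theta,1)$ with $\alpha>0$. The payoff is output minus a continuous cost. Allow any full-support prior on $\mathbb R$ with finite first moment, such as a Gaussian prior. The Assumption and (E) hold with $G=\mathbb R$.

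Take $\mathbb Y=\bar\Theta=[-\infty,\infty]$ and $Q_{\pm\infty}=\delta_{\pm\infty}$. These two limits have infinite divergence, so $\Theta^r=\Theta^m$. Although $u$ does not extend to them, the proof of Theorem 4(i) uses $u$ only on a neighborhood of $\Theta^r(\sigma)$. Both parts of Theorem 3 therefore hold with the Berk–Nash rationalizable set. ♦

**Example (Nonparametric correlation neglect).** In a finite game with continuous payoffs and $\mathbb Y=[0,1]^2$, suppose a player believes only that the two coordinates are independent. Weak limits of product measures are products. At each profile,
$$
\mathrm{KL}(Q\|P_1\otimes P_2)=\mathrm{KL}(Q\|Q_1\otimes Q_2)+\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2),
$$
where $Q_1,Q_2$ are the true marginals. Suppose the first term on the right is finite. Suppose also that, for each $\varepsilon>0$, the other two are below $\varepsilon$ at all profiles with positive prior probability. Then $\Theta^r(\sigma)$ consists of the kernels in $\bar\Theta$ that equal $Q_1\otimes Q_2$ on the support of $\sigma$. No smoothness or bound on the densities is needed. ♦

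## 6 Converse results

In this section $\mathbb A$ is finite, payoffs are continuous, and $\bar\Theta$ is as in Section 2. We delete a null set of models so that the prior has full support on $\bar\Theta$. We also restore the likelihood-ratio bound of EP25, without their compactness or continuity.

**Condition (L).** There is a measurable $M:\mathbb Y\to[1,\infty)$, integrable under each $Q(\cdot\mid a)$, with $q/M\le q_\theta\le Mq$ for all $\theta\in\Theta$.

Call a prior *equivalent* if it has the same null sets as $\mu_0$. Equivalent priors share $K^*$, $\Theta^r$ and $\mathcal B$. Let $\mathcal P$ be the complete metric space of priors absolutely continuous with respect to $\mu_0$, under total variation. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal P$.

### 6.1 Beliefs

**Theorem 5.** *Fix a player whose model satisfies (L).*

*(i) For each $\theta\in\bar\Theta$, there is an equivalent prior such that, under every action process, $\mu_t\Rightarrow\delta_\theta$ almost surely on the event*
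$$
\limsup_t\,[K(\theta,\sigma_t)-K^*(\sigma_t)]<0 .
$$

*(ii) Fix $\sigma$ with $\mu_0\{K(\cdot,\sigma)=K^*(\sigma)\}=0$, and fix an action process with $\sigma_t\to\sigma$ almost surely. A generic prior is equivalent and satisfies, almost surely,*
$$
\{\theta\in\bar\Theta:\ \delta_\theta\text{ is a limit point of }(\mu_t)\}=\Theta^r(\sigma).
$$

The proof is in Section 7.3. Part (i) covers endogenous play, since one prior works for all action processes. In part (ii), the process is held fixed as the prior varies.

### 6.2 Actions

**Corollary 1.** *Let (L) hold for all players. Suppose $a\in\mathbb A$ and $\theta^i\in\bar\Theta^i$ satisfy $K^i(\theta^i,a)<K^{*,i}(\delta_a)$ and $F^i_0(\delta_{\theta^i},\delta_{a^{-i}})=\{a^i\}$ for all $i$. Suppose players optimize exactly, forecast $a^{-i}$ in the first period, and use empirical frequencies thereafter. Then for each $\varepsilon>0$, there are equivalent priors under which $a$ is played forever with probability at least $1-\varepsilon$.*

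*Proof.* Choose a neighborhood $N^i$ of $\theta^i$ and $\delta>0$ such that $a^i$ is the unique best reply to $a^{-i}$ whenever the odds against $N^i$ are below $\delta$. Take the prior from Theorem 5(i). Under constant play of $a$, these odds are always finite and tend to zero, so their supremum over $t\ge0$ is almost surely finite.

Multiplying the prior outside $N^i$ by a positive constant and renormalizing multiplies all these odds by that constant. Choose it so that the supremum is below $\delta$ with probability at least $1-\varepsilon/|I|$. Actual play agrees with constant play until the first deviation, so a union bound finishes the proof. □

When actions do not affect information, we can say exactly which restrictions on beliefs yield valid predictions.

**Corollary 2.** *Consider one agent whose true and perceived kernels do not depend on the action. Assume (L) and $\mu_0\{K=K^*\}=0$. For a nonempty compact $\Theta'\subseteq\bar\Theta$, the following are equivalent.*

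*(a) For every finite action set, continuous payoff and equivalent prior, almost surely each limit action is optimal for some belief on $\Theta'$.*

*(b) Each $Q_\theta$ with $\theta\in\Theta^r$ is a mixture of $\{Q_{\theta'}:\theta'\in\Theta'\}$.*

*Proof.* These mixtures form a compact convex subset of $\Delta\mathbb Y$. Under (b), this set contains the predictive distribution of every belief on $\Theta^r$, so Theorems 3 and 4 give (a).

If (b) fails at $\theta$, separation gives $g\in C(\mathbb Y)$ with $\int g\,dQ_\theta>0>\max_{\theta'\in\Theta'}\int g\,dQ_{\theta'}$. Let $\mathbb A=\{0,1\}$ and $\pi(a,y)=ag(y)$. Action 1 is optimal for no belief on $\Theta'$. Posteriors do not depend on actions, so by Theorem 5(ii) it is played infinitely often under a generic prior. □

These results show that the restriction on beliefs is tight. They do not show that every element of $\mathcal B$ is a limit action in every game, and we prove no converse without (L) or for infinite action sets.

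## 7 Appendix

### 7.1 Proof of Theorem 2

For each $\sigma$ and $n$, some $a$ satisfies $(a,\sigma)\in J_n$: take approximate best replies to $\sigma^{-i}$ and $\mu_0(\cdot\mid\Theta_n(\sigma))$. The sets $\operatorname{cl}J_n$ are nested and compact, so $J$ is compact and has a nonempty section at every $\sigma$. Thus $\Gamma$ maps nonempty compact sets to nonempty compact sets. It is monotone, so the $B^k$ decrease to a nonempty compact set $B$, and $\Gamma(B)\subseteq B$. By induction, every self-justified set lies in every $B^k$.

If $a\in B$, choose $\sigma_k\in\Delta B^k$ with $(a,\sigma_k)\in J$. A subsequential limit $\sigma$ satisfies $(a,\sigma)\in J$ and gives probability one to each $B^k$. Hence $B\subseteq\Gamma(B)$ and $B=\mathcal B$. □

### 7.2 Proof of Lemma 1

Write $E_t$ and $P_t$ for expectation and probability given $\mathcal F_{t-1}$ and $a_t$. For measurable $g\ge0$,
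$$
E_t\left[\frac{q_\theta(y_t\mid a_t)}{q(y_t\mid a_t)}\,g(a_t,y_t)\right]\le\int g(a_t,y)\,Q_\theta(dy\mid a_t).\tag{7}
$$
In particular, $Z_t(m)$ is a nonnegative supermartingale for each finite measure $m$. So $Z_t(\mu_0)$ and $Z_t(w\mu_0)$ are almost surely finite. For $\theta\in G$ we have $\ell_t(\theta)>0$ almost surely, and Fubini's theorem gives $Z_t(\mu_0)>0$ almost surely.

**Lemma 2.** *For each finite measure $m$, each $n$ and each $\gamma>0$, there are $C,c>0$ such that, for every action process and every $t$,*
$$
P\left(\int\ell_t(\theta)\,e^{tK_n(\theta,\sigma_t)}\,m(d\theta)>e^{\gamma t}\right)\le Ce^{-ct}.
$$

*Proof.* For $f\in\{f_1,\dots,f_n\}$, put
$$
W_t=\int\ell_t(\theta)\prod_{\tau\le t}\frac{e^{f(a_\tau,y_\tau)}}{\int e^{f(a_\tau,y)}Q_\theta(dy\mid a_\tau)}\,m(d\theta),\qquad
S_t=\sum_{\tau\le t}\big[f(a_\tau,y_\tau)-E_\tau f(a_\tau,y_\tau)\big].
$$
The product in $W_t$ equals $\exp\{S_t+tD_f(\theta,\sigma_t)\}$. Since $S_t$ does not depend on $\theta$,
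$$
\int\ell_t(\theta)\,e^{tD_f(\theta,\sigma_t)}\,m(d\theta)=W_te^{-S_t}.
$$
By (7) and Tonelli's theorem, $EW_t\le m(\Theta)$. Hence $P(W_t>e^{\gamma t/2}/n)\le n\,m(\Theta)e^{-\gamma t/2}$. The martingale $S_t$ has increments bounded by $2\|f\|_\infty$, so Azuma's inequality gives
$$
P(S_t<-\gamma t/2)\le\exp\{-\gamma^2t/(32\|f\|_\infty^2)\}.
$$
Outside these two events, $W_te^{-S_t}\le e^{\gamma t}/n$. The lemma follows from $e^{tK_n}\le\sum_{j\le n}e^{tD_{f_j}}$ and a union bound. □

**Lemma 3.** *Fix $n$ and $\gamma>0$. Under every action process, almost surely $Z_t(\mu_0)\ge e^{-t(\kappa_n(\sigma_t)+\gamma)}$ for all large $t$. Under (E), this inequality fails at $t$ with probability at most $Ce^{-ct}$, with $C,c>0$ independent of the process.*

*Proof.* Fix $\theta\in G$ and let $X_t=\ln[q(y_t\mid a_t)/q_\theta(y_t\mid a_t)]$, so that $E_tX_t=K(\theta,a_t)$. By (7), $P_t(X_t<-z)\le e^{-z}$. With Assumption (iii), this gives $P_t(|X_t|>z)\le h(z)$ for a nonrandom, nonincreasing, integrable $h$.

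Let $X'_t=X_t\mathbf 1\{|X_t|\le t\}$. Then
$$
\sum_tP(X_t\ne X'_t)<\infty,\qquad \sum_t\frac{E(X'_t)^2}{t^2}\le4\int_0^\infty h,\qquad E_t|X_t-X'_t|\le th(t)+\int_t^\infty h\to0 .
$$
The Borel–Cantelli lemma, martingale convergence and Kronecker's lemma yield
$$
t^{-1}\ln\ell_t(\theta)+K(\theta,\sigma_t)\to0\quad\text{almost surely}.\tag{8}
$$
Let $p=2^{-n}\mu_0(G)$ and
$$
R_t=\{\theta\in G:\ \ell_t(\theta)<e^{-t(K(\theta,\sigma_t)+\gamma/2)}\}.
$$
By (8), Fubini's theorem and bounded convergence, $\mu_0(R_t)\to0$ almost surely. Whenever $\mu_0(R_t)\le p/2$, the definition of $\kappa_n$ gives
$$
Z_t(\mu_0)\ge(p/2)\,e^{-t(\kappa_n(\sigma_t)+\gamma/2)}.
$$
This implies the desired inequality once $t$ exceeds a nonrandom threshold.

Under (E), choose one of the sets $S$ with $\mu_0(G\setminus S)\le p/4$, and let $\eta$ be its exponent. By (7) and Jensen's inequality, $E_te^{-\eta X_t}\le1$. So $E_te^{\eta|X_t|}$ is bounded uniformly over $\theta\in S$. Taylor's formula gives a constant $L$ with
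$$
E_te^{sX_t}\le e^{sK(\theta,a_t)+Ls^2}\qquad\text{for }0<s\le\eta/2,\ \theta\in S .
$$
Choose $s$ with $c=s\gamma/2-Ls^2>0$. Iterating and using Markov's inequality gives $P(\theta\in R_t)\le e^{-ct}$ for all $\theta\in S$. Therefore
$$
P\big(\mu_0(R_t)>p/2\big)\le P\big(\mu_0(R_t\cap S)>p/4\big)\le(4/p)e^{-ct}.\qquad\square
$$

To prove Lemma 1, apply Lemmas 2 and 3 with $m=w\mu_0$ and $\gamma=1/(4n)$. Outside $\Theta_n(\sigma_t)$ we have $K_n(\theta,\sigma_t)>\kappa_n(\sigma_t)+1/n$. When both likelihood bounds hold,
$$
r_t\le\frac{e^{-t(\kappa_n(\sigma_t)+1/n)}\,e^{\gamma t}}{e^{-t(\kappa_n(\sigma_t)+\gamma)}}=e^{-t/(2n)} .
$$
The Borel–Cantelli lemma gives the almost sure statement, and a union bound gives the statement under (E). □

### 7.3 Proof of Theorem 5

The inequalities between measures in (L) survive weak limits. Every $\theta\in\bar\Theta$ therefore has densities obeying the same bounds, so $\ell_t(\theta)$ is defined and (8) holds. Also $K\le\bar K:=\max_a\int\ln M\,dQ(\cdot\mid a)$. Hence $K(\theta,\cdot)$ and $K^*$ are Lipschitz on the simplex $\Delta\mathbb A$, with a common constant.

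**Lemma 4.** *Let $C\subseteq\bar\Theta$ and $V\subseteq\Delta\mathbb A$ be compact. Let $\psi$ be continuous on $V$, with $K(\theta,\sigma)>\psi(\sigma)$ on $C\times V$. Let $m$ be a finite measure concentrated on $C$. For each $\varepsilon>0$ there is a $T$ such that, under every action process, with probability at least $1-\varepsilon$,*
$$
Z_t(m)\le e^{-t\psi(\sigma_t)}\quad\text{for all }t\ge T\text{ with }\sigma_t\in V .
$$

*Proof.* By (2), the relatively open sets $\{K_n>\psi+1/n\}$ increase to $C\times V$. By compactness, one of them is all of $C\times V$. Apply Lemma 2 with that $n$ and $\gamma=1/n$, and sum over $t\ge T$. □

The next lemma constructs a prior that gains nothing, at the exponential scale, from mixing models.

**Lemma 5.** *There is an equivalent prior $\rho$ such that, under every action process, almost surely*
$$
\limsup_t\,[t^{-1}\ln Z_t(\rho)+K^*(\sigma_t)]\le0 .
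$$

*Proof.* Let $H=\{\theta\in\bar\Theta:K(\theta,\sigma)\ge K^*(\sigma)\text{ for all }\sigma\}$. By continuity in $\sigma$, it suffices to check a countable dense set of $\sigma$. So $H$ is Borel and has prior probability one. Choose increasing compact sets $C_n\subseteq H$ with $\mu_0(C_n)\uparrow1$, and let $m_n$ be the restriction of $\mu_0$ to $C_n$.

Apply Lemma 4 to $m_n$ with $V=\Delta\mathbb A$, $\psi=K^*-1/n$ and $\varepsilon=2^{-n}$, obtaining $T_n$. Let $\rho$ be the normalization of
$$
m=\sum_n4^{-n}e^{-\bar KT_n}m_n .
$$
It is equivalent to $\mu_0$.

The maximal inequality for nonnegative supermartingales gives $P(\sup_tZ_t(m_n)>2^n)\le2^{-n}$. By the Borel–Cantelli lemma, there is almost surely an $n_0$ such that, for all $n\ge n_0$,
$$
\sup_tZ_t(m_n)\le2^n,\qquad Z_t(m_n)\le e^{-t(K^*(\sigma_t)-1/n)}\ \text{ for all }t\ge T_n.
$$
Fix $j\ge n_0$ and $t\ge T_j$. The $n$th term of $Z_t(m)$ is at most $2^{-n}e^{-t(K^*(\sigma_t)-1/j)}$ in each of three cases:

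- If $n\le j$, use $m_n\le m_j$ and the second bound for $m_j$.
- If $n>j$ and $t\ge T_n$, use the second bound for $m_n$.
- If $n>j$ and $t<T_n$, use the first bound and $e^{-\bar KT_n}\le e^{-tK^*(\sigma_t)}$.

Summing over $n$ shows that the limit superior is at most $1/j$. Let $j\to\infty$. □

The last lemma shows that mixtures can imitate any weak limit.

**Lemma 6.** *Let $\rho$ be an equivalent prior, $N$ a neighborhood of $\theta\in\bar\Theta$, $t\ge1$ and $\varepsilon>0$. There is a prior $\rho'$, concentrated on $N$ and with bounded density relative to $\rho$, such that under every action process*
$$
P\big(Z_t(\rho')<\ell_t(\theta)/2\big)\le\varepsilon .
$$

*Proof.* Let $\Lambda$ be the finite measure on $\mathbb A^t\times\mathbb Y^t$ whose slice at $(a_1,\dots,a_t)$ is $\bigotimes_\tau Q(\cdot\mid a_\tau)$. Under any action process, the law of the first $t$ periods is at most $\Lambda$. To see this, condition backward in time and bound each conditional action probability by one.

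For bounded measurable $g$, consider the function $\theta'\mapsto\int g\,\ell_t(\theta')\,d\Lambda$ on $\bar\Theta$. If $g$ is continuous, so is this function, because products of weakly convergent measures converge weakly. In general, $g$ can be approximated by continuous functions in $L^1(\prod_\tau M(y_\tau)\,d\Lambda)$. Since $\ell_t(\theta')\le\prod_\tau M(y_\tau)$, the integrals converge uniformly in $\theta'$. The function is therefore continuous for every bounded measurable $g$.

Let $N_k\subseteq N$ be open balls shrinking to $\theta$. By this continuity and Fubini's theorem, $Z_t(\rho(\cdot\mid N_k))$ converges to $\ell_t(\theta)$ weakly in $L^1(\Lambda)$. By Mazur's lemma, finite convex combinations of these functions converge in norm, and hence in $\Lambda$-measure. Since $\ell_t(\theta)>0$ $\Lambda$-almost everywhere, one of the corresponding combinations of the measures $\rho(\cdot\mid N_k)$ has the required property. □

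*Proof of part (i).* Take $\rho$ from Lemma 5. For each $t$, take $\rho_t$ from Lemma 6 with horizon $t$, the $1/t$-ball around $\theta$, and $\varepsilon=2^{-t}$. Define the equivalent prior
$$
\mu=\frac12\rho+\frac12\sum_{t\ge1}\frac{\rho_t}{t(t+1)} .
$$
By the Borel–Cantelli lemma and (8), almost surely for all large $t$,
$$
Z_t(\mu)\ge\frac{\ell_t(\theta)}{4t(t+1)}=e^{-tK(\theta,\sigma_t)+o(t)} .
$$
Let $N$ be an open ball around $\theta$. Only finitely many $\rho_t$ charge its complement, so $\mu\le C\rho$ there for some constant $C$. By Lemma 5,
$$
\mu_t(\bar\Theta\setminus N)\le\frac{CZ_t(\rho)}{Z_t(\mu)}\le\exp\big\{t[K(\theta,\sigma_t)-K^*(\sigma_t)]+o(t)\big\}.
$$
On the stated event, this tends to zero. □

*Proof of part (ii).* The equivalent priors form a dense $G_\delta$ in $\mathcal P$. Indeed, the sets $\{\mu:\mu_0(d\mu/d\mu_0=0)<1/k\}$ are open by Fatou's lemma and dense by mixing with $\mu_0$. For an equivalent prior, Lemma 1 and (6) show that almost surely every limit belief is concentrated on $\Theta^r(\sigma)$. This gives one inclusion.

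For the other, fix a countable base of $\bar\Theta$. For each basic open set $N$ that meets $\Theta^r(\sigma)$ and each $k\ge1$, let
$$
O(N,k)=\big\{\mu\in\mathcal P:\ P\big(\mu_t(N)>1-1/k\big)>1-1/k\text{ for some }t\ge k\big\},
$$
where $\mu_t$ is the posterior from $\mu$.

This set is open. At almost every history, $\ell_t$ is bounded and bounded away from zero as a function of the model. So $\mu\mapsto\mu_t(N)$ is continuous, and Fatou's lemma makes the displayed probability lower semicontinuous in $\mu$.

It is also dense. By the hypothesis on $\sigma$ and inner regularity, the priors $m\in\mathcal P$ concentrated on some compact $C\subseteq\{K(\cdot,\sigma)>K^*(\sigma)\}$ are dense in $\mathcal P$. Fix such an $m$ and some $\theta\in N\cap\Theta^r(\sigma)$. By lower semicontinuity, there is a constant $\psi$ with
$$
K(\theta,\sigma)<\psi<\min_CK(\cdot,\sigma).
$$
Then $K>\psi$ on $C\times V$ for a small closed ball $V$ around $\sigma$. Lemma 4 and (8) give $Z_t(m)/\ell_t(\theta)\to0$ almost surely.

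Given $\eta\in(0,1)$, choose $t\ge k$ such that $2Z_t(m)/(\eta\,\ell_t(\theta))<1/k$ with probability greater than $1-1/(2k)$. Take $\rho'$ from Lemma 6 for $\mu_0$, $N$, this $t$, and $\varepsilon=1/(2k)$. Under the prior $(1-\eta)m+\eta\rho'$,
$$
\mu_t(\bar\Theta\setminus N)\le\frac{Z_t(m)}{\eta Z_t(\rho')}<\frac1k
$$
with probability greater than $1-1/k$. This prior belongs to $O(N,k)$ and is within $\eta$ of $m$.

By Baire's theorem, a generic prior is equivalent and lies in every $O(N,k)$. Fix such a prior and a set $N$ as above. The events $\{\sup_{t\ge k}\mu_t(N)>1-1/k\}$ decrease in $k$, while their probabilities tend to one. Each therefore has probability one. Almost surely, then, $\limsup_t\mu_t(N)=1$ for every basic $N$ meeting $\Theta^r(\sigma)$. Shrinking $N$ to any $\theta\in\Theta^r(\sigma)$ produces a subsequence of posteriors converging to $\delta_\theta$. □
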